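\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dS}{d_{\mathrm{AI}}}
\newcommand{\T}{^{\top}}

\begin{document}

\title{The Drift Threshold for Graph Recovery in Dynamic Elliptical Graph Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast may a precision matrix move before its graph can no longer be recovered? We answer this question for $p$ nodes observed through $n\le p/2048$ elliptical samples per window, when consecutive precision matrices are within affine-invariant distance $\delta$. The case $n=1$ is included. We assume nothing about tails, sparsity, coherence, or eigenvalues. The threshold is
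\[
\delta\asymp\frac{n\sqrt{\log p}}{p},
\]
provided the total sample size exceeds a constant multiple of $p$, which is also necessary. We prove that (i) below a small multiple of the threshold, a polynomial-time estimator recovers every partial correlation to accuracy $p^{-1/5}$; (ii) above a large multiple, no test distinguishes a missing edge from an edge whose partial correlation has modulus close to one, even for Gaussian low-rank-plus-diagonal (LRaD) models; (iii) when $\delta$ is of smaller order than the threshold, the error is at most $p^{\eta}\{(\delta/n)^{1/3}+p^{-1/2}\}$ for every $\eta>0$, essentially the rate for tracking one scalar, although the matrix itself may not be consistently estimable; and (iv) for LRaD models with $r\ge2$ moving factors and a fixed diagonal, $\sqrt{\log p}$ is replaced by $\log p/\sqrt{\min\{r,\log p\}}$. The estimator continues the inverse of a smoothed scatter matrix meromorphically in the smoothing kernel, from long windows to a window far too short for inversion.
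\end{abstract}

\section{Introduction}

Partial-correlation graphs are a standard summary of the dependence among many signals, such as asset returns or recordings from brain regions. When the system evolves, the graph has to be estimated at each time from the few samples collected near that time. Most methods and guarantees for this task rely on a sparse precision matrix whose entries vary slowly~\cite{zhou,chen,hallac,lu}.

Peng and Shen~\cite{peng} proposed a different model. Its observations are elliptical, its precision matrices are low-rank-plus-diagonal (LRaD) and typically dense, and its drift is multiplicative and measured by the affine-invariant distance. Their motivation is data with fewer samples per window than nodes. Their recovery theorem, however, requires $n\gtrsim r^2p\log(pT)$ samples in each of the $T$ windows. It applies to a minimizer localized near the truth, and it bounds each entry by the Frobenius error of the whole trajectory. This leaves open whether the graph can be recovered when $n<p$, and how much drift can be tolerated.

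\emph{Two incompatible time scales.}
A scalar that drifts by $\delta$ per window is best estimated from about $(n/\delta)^{2/3}$ consecutive samples, with error $(\delta/n)^{1/3}$. Inverting a scatter matrix takes at least $p$ samples, and while these are collected the precision matrix may travel the distance
\begin{equation}
B:=p\delta/n .
\label{eq:B}
\end{equation}
One would therefore expect an error of order $B$, and a breakdown at $B\approx1$. Both expectations are wrong. The scalar rate persists, up to an arbitrarily small power of $p$, for all $B=o(\sqrt{\log p})$. A constant multiple of $\sqrt{\log p}$ is then enough to hide an edge completely.

\emph{Closest works and positioning.}
Table~\ref{tab:pos} lists the nearest results. Lu, Kolar, and Liu~\cite{lu} obtain minimax entrywise rates for heavy-tailed dynamic graphs under sparsity. Without sparsity, the entrywise results known to us concern identically distributed samples. Eldan~\cite{eldan} showed that one entry of the inverse covariance needs order $p$ samples. Kong and Valiant~\cite{kong} give polynomial estimators and lower bounds for the closely related residual variance. Neither lower bound controls the affine-invariant length of a path leading to the hard instance, which is the decisive quantity here. Chang and Kuchibhotla~\cite{chang} debias functionals of a static precision matrix by U-statistics of logarithmic order. Tyler's estimator~\cite{tyler} is analyzed in the static case in~\cite{franks,lau}.

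Several of our tools come from earlier work. Unbiased estimation of matrix polynomials is used in~\cite{kong,chang}. Truncating a multiscale expansion by its total resolution is a device from higher-order influence functions~\cite{robins}. Analytic continuation from noisy data is studied in~\cite{psw,demanet}. The subset conditions in our pilot analysis resemble the pseudorandomness condition of~\cite{lau}. The lower bound uses Golub--Kahan bidiagonalization~\cite{golub} and the second-moment formula for spiked Wishart models~\cite{perry}.

\begin{table}[!t]
\centering
\caption{Entrywise results for precision matrices.}
\label{tab:pos}
\begin{tabular}{lllll}
\toprule
Work & Dynamic & Structure & Sample requirement & Type of result\\
\midrule
\cite{lu} & yes & sparse, bounded spectrum & $n=1$ allowed & minimax rates\\
\cite{eldan} & no & none & order $p$ necessary & lower bound\\
\cite{chang} & no & no sparsity & $p\log^2n=o(n)$ & asymptotic normality\\
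\cite{peng} & yes & LRaD, transversal & $n\gtrsim r^2p\log(pT)$ & local upper bound\\
This paper & yes & none, or LRaD & $n\ge1$, $nT\gtrsim p$ & drift threshold and rate\\
\bottomrule
\end{tabular}
\end{table}

\emph{Contributions.}
\begin{itemize}
\item \emph{Estimator.} We embed a wide and a narrow smoothing kernel in one analytic family. An entry of the smoothed inverse is estimated near the wide kernel and carried to the narrow one by a small linear program.
\item \emph{Upper bound.} The error is essentially the scalar rate times $\exp(C\min\{B^2,\sqrt rB\})$ (Theorem~\ref{thm:upper}).
\item \emph{Lower bound.} A chain of $r$ hidden factors conceals an edge once $\min\{B^2,\sqrt rB\}$ exceeds a multiple of $\log p$ (Theorem~\ref{thm:lower}). The two bounds determine the threshold up to a constant factor for every $r\ge2$.
\end{itemize}

Section~\ref{sec:prelim} gives background and Section~\ref{sec:problem} the model. Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory} states the guarantees. The proofs are in the appendices.

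\paragraph{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius, and nuclear norms, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. The Loewner order is $\preceq$, and $\TV$ is total variation distance. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Elliptical Distributions and Partial Correlations}
An elliptical vector with scatter $\Sigma\succ0$ has the form $R\,\Sigma^{1/2}s$, where $s$ is uniform on the unit sphere and $R>0$ is a scalar. Its precision is $\Theta=\Sigma^{-1}$ and its partial correlations are $\varrho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. The pair $(i,j)$ is an edge when $\varrho_{ij}\ne0$.

\subsection{Affine-Invariant Distance}
The metric $\dS(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$ is invariant under congruence and inversion~\cite{bhatia}. We will pool samples along paths whose length tends to infinity, where this metric cannot be linearized. The next lemma replaces linearization.

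\begin{lemma}[Envelopes of a path]
\label{lem:env}
Let $S_1,\dots,S_m\succ0$ satisfy $\sum_a\dS(S_a,S_{a+1})\le\ell$ and $\rank(S_{a+1}-S_a)\le2r$ for all $a$. There are $L,U\succ0$ with $L\preceq S_a\preceq U$ for all $a$, such that
\[
\dS(L,U)\le2\ell,\qquad \log\frac{\det U}{\det L}\le2\sqrt{2r}\,\ell,\qquad
\|U^{-1/2}(S_{a+1}-S_a)U^{-1/2}\|_F\le\dS(S_a,S_{a+1}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:env}.
\end{proof}

\section{Problem Formulation}
\label{sec:problem}

\subsection{Data Model}
We observe
\[
x_{t,i}=R_{t,i}\,\Theta_t^{-1/2}s_{t,i}\in\R^p,\qquad 1\le t\le T,\quad 1\le i\le n,
\]
where the $s_{t,i}$ are independent and uniform on the sphere. The radii $R_{t,i}>0$ are arbitrary. They need no moments and may depend on each other. The partial correlations of $\Theta_t$ are denoted by $\varrho_{t,ij}$.

\subsection{Drift Classes}
For $1\le r\le p$, let
\begin{align*}
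\mathcal C_r(\delta)&:=\{(\Theta_t)_t:\ \dS(\Theta_t,\Theta_{t+1})\le\delta\text{ and }\rank(\Theta_{t+1}-\Theta_t)\le2r\text{ for all }t\},\\
\mathcal L_r(\delta)&:=\{(\Theta_t)_t\in\mathcal C_r(\delta):\ \Theta_t=D+Y_tY_t\T\text{ with }D\succ0\text{ diagonal and }Y_t\in\R^{p\times r}\}.
\end{align*}
The class $\mathcal C_p(\delta)$ imposes only the drift bound. The class $\mathcal L_r(\delta)$ is the LRaD model with moving factors, which is the default generator in the experiments of~\cite{peng}. Our upper bounds hold on $\mathcal C_r(\delta)$, and our lower bounds hold on the smaller class $\mathcal L_r(\delta)$. With $B$ as in~\eqref{eq:B}, put
\[
\Xi_r:=\min\{B^2,\sqrt r\,B\},\qquad B_r^\star:=\frac{\log p}{\sqrt{\min\{r,\log p\}}}.
\]
Thus $\Xi_r=\log p$ exactly when $B=B_r^\star$.

\subsection{Recovery Criterion}
Under slow drift, an edge that appears or disappears must pass through small values. A minimum edge strength therefore cannot be imposed at all times. We say that graphs $\hat E_t$ achieve \emph{$\tau$-recovery} if
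\[
\{(i,j):|\varrho_{t,ij}|\ge\tau\}\subseteq\hat E_t\subseteq\{(i,j):\varrho_{t,ij}\ne0\}\qquad\text{for all }t .
\]
This is exact recovery in every window whose edges all have strength at least $\tau$.

\section{Graph Estimation by Kernel Continuation}
\label{sec:method}

\subsection{Construction}
Fix $\eta\in(0,1/10)$ and large constants $C_0,C_1,C_2$. Put $\ell:=2(C_0+1)B$ and $R_+:=2^{1-\eta}$. We use two tunings:
\[
\begin{array}{llll}
\text{(A)}&R_-=2^{-1/2-\eta},&\Lambda=C_1e^{2\ell},&\beta=\min\{1,\max\{B,p^{-1/2}\}\};\\[1mm]
\text{(B)}&R_-=2^{-1-\eta},&\Lambda=C_1,&\beta=1.
\end{array}
\]
Neither uses $r$, and tuning (B) does not use $\delta$. Tuning (A) returns $0$ if $e^\ell>p^{1/100}$. Let
\[
k:=\lceil C_2\Lambda\log p\rceil,\qquad N:=2k,\qquad J:=\lceil\tfrac12\log_2p\rceil .
\]
Let $H$ be the least multiple of $N2^J$ that is at least $C_0p$. For large $p$ we have $H\le(C_0+1)p$.

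Fix the target window $t$. After reversing time if necessary, $t\le(T+1)/2$. List the samples of windows $t,t+1,\dots$ in order, keep the first $2H$, and scale each to unit length. Those in odd positions form the pilot sample $x_1',\dots,x_H'$. Those in even positions form the main sample $x_1,\dots,x_H$.

\emph{(a) Whitening:} Find weights $\nu_a>0$ such that
\begin{equation}
\hat S:=\frac1H\sum_a\nu_ax_a'x_a'^{\top}\quad\text{satisfies}\quad \frac p2\le\nu_a\,x_a'^{\top}\hat S^{-1}x_a'\le2p\quad\text{for all }a.
\label{eq:tyler}
\end{equation}
This is Tyler's equation up to a factor of two. It is solvable for $H>p$ points in general position, and a solution of~\eqref{eq:tyler} can be computed in polynomial time~\cite{tyler,dtk}. Put
\[
y_a:=\sqrt p\,\frac{\hat S^{-1/2}x_a}{\|\hat S^{-1/2}x_a\|},\qquad u_i:=\frac{\hat S^{-1/2}e_i}{\|\hat S^{-1/2}e_i\|}.
\]

\emph{(b) An analytic family of kernels:} For $0\le j\le J$, let $K_j$ be the uniform probability vector on $\{1,\dots,H2^{-j}\}$. For $z\in\mathbb C$ define
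\begin{equation}
w_0:=\frac{\sum_{j=0}^JR_-^jK_j}{\sum_{j=0}^JR_-^j},\qquad
w_z:=(1-z^{10})w_0+z^{10}\Bigl(K_0+\sum_{j=1}^Jz^j(K_j-K_{j-1})\Bigr).
\label{eq:kernel}
\end{equation}
The kernel $w_1=K_J$ is supported on only $O(\sqrt p)$ samples.

\emph{(c) Inversion near $z=0$:} For $g=1,\dots,N$, let
\[
\hat\Psi_g(z):=N\sum_{a\equiv g\ (\mathrm{mod}\ N)}w_z(a)\,y_ay_a\T .
\]
Let $\mathcal U_l(z)$ be the average of $(I-\hat\Psi_{g_1}(z)/\Lambda)\cdots(I-\hat\Psi_{g_l}(z)/\Lambda)$ over all ordered tuples of distinct indices, with $\mathcal U_0=I$. Set
\[
\hat F_{ij}(z):=\frac1\Lambda\sum_{l=0}^ku_i\T\mathcal U_l(z)u_j .
\]

\emph{(d) Continuation to $z=1$:} Let $m\ge0$ be the largest integer with $(R_+/R_-)^m\le\beta\sqrt p$. Let $[f]$ denote the Taylor polynomial of $f$ of degree $m$. For $f=\sum_lf_lz^l$, define
\[
\|f\|_\circ:=|f_0|+\beta^{-1}\sum_{l\ge1}R_+^l|f_l| .
\]
For each $i\le j$, solve the linear program
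\begin{equation}
\hat Q\in\arg\min\bigl\{\|Q\|_\circ+\|[Q\hat F_{ij}]\|_\circ:\ Q\in\R[z],\ \deg Q\le m,\ Q(1)=1\bigr\},
\label{eq:lp}
\end{equation}
and put $\hat\theta_{ij}:=[\hat Q\hat F_{ij}](1)$. The estimate is $\hat\varrho_{t,ij}:=-\hat\theta_{ij}/(\hat\theta_{ii}\hat\theta_{jj})^{1/2}$, clipped to $[-1,1]$. It is set to $0$ unless $\hat\theta_{ii},\hat\theta_{jj}>0$.

\emph{Interpretation.} Halving the window multiplies the noise by $\sqrt2$ and divides the bias by $2$. Accordingly, the inverse of the $w_z$-smoothed scatter can be estimated to accuracy $p^{-1/2}$ for $|z|<2^{-1/2}$, and it stays under control for $|z|<2$. On a logarithmic scale, $z=1$ lies one third of the way between these circles. This gives the error $(p^{-1/2})^{2/3}=p^{-1/3}$ at $B\approx1$. For large $B$ the inverse may have poles between the circles. The polynomial $\hat Q$ cancels them, as in Pad\'e approximation, at the cost $e^{C\Xi_r}$.

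\subsection{Complexity Analysis}
For a set $\mathcal G\subseteq\{1,\dots,N\}$, let $\Pi(\mathcal G)$ be the sum of the products in step (c) over all orderings of $\mathcal G$. Then $\Pi(\mathcal G)=\sum_{g\in\mathcal G}\Pi(\mathcal G\setminus\{g\})(I-\hat\Psi_g/\Lambda)$. Step (c) therefore takes at most $N2^N$ products of matrix polynomials truncated at degree $m=O(\log p)$. We have $N=O(\log p)$ under tuning (B), and also under tuning (A) when $B$ is bounded. In these cases the number of arithmetic operations per window is polynomial in $p$.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Estimation Below the Threshold}

\begin{theorem}[Entrywise error]
\label{thm:upper}
Fix $\eta\in(0,1/10)$ and $q\ge2$. There are $C_0,C_1,C_2,C$, depending only on $(\eta,q)$, with the following property. Let $p\ge C$, $n\ge1$, and $nT\ge Cp$. For every $r$, every trajectory in $\mathcal C_r(\delta)$, and all $t$ and $i\ne j$,
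\[
\|\hat\varrho_{t,ij}-\varrho_{t,ij}\|_{L^q}\le C\,p^\eta\,e^{C\Xi_r}\times
\begin{cases}
(\delta/n)^{1/3}+p^{-1/2}&\text{under tuning (A)},\\
p^{-1/4}&\text{under tuning (B)}.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Impossibility Above the Threshold}

\begin{theorem}[A hidden edge]
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $p\ge C$, $2\le r\le p$, $n\le p/2048$, and $B\ge CB_r^\star$. For every $T$ and $t\le T$ there are two priors on $\mathcal L_r(\delta)$, with $D=I$, such that:
\begin{enumerate}
\item[(i)] $\varrho_{t,12}=0$ under the first, and $|\varrho_{t,12}|\ge1-C/\log p$ under the second;
\item[(ii)] for Gaussian observations, the two laws of the entire data set are within total variation distance $C/\log p$.
\end{enumerate}
The same conclusion holds for every $\delta\ge0$ if $nT\le p/1024$.
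\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Recovery Threshold}

\begin{corollary}
\label{cor:main}
Fix $A\ge1$ and $\eta\in(0,1/10)$. There are $c,C>0$, depending only on $(A,\eta)$, such that the following hold as $p\to\infty$ with $T\le p^A$ and $nT\ge Cp$.
\begin{enumerate}
\item[(i)] If $B\le cB_r^\star$, a polynomial-time estimator satisfies $\max_{t,i\ne j}|\hat\varrho_{t,ij}-\varrho_{t,ij}|\le p^{-1/5}$ with probability at least $1-1/p$, uniformly over $\mathcal C_r(\delta)$. Thresholding at $\tau/2$ then gives $\tau$-recovery for every $\tau>2p^{-1/5}$.
\item[(ii)] If $B\ge CB_r^\star$, $r\ge2$, and $n\le p/2048$, then for each fixed $\tau<1$ every procedure fails at $\tau$-recovery with probability at least $1/2-o(1)$ on some Gaussian model in $\mathcal L_r(\delta)$.
\item[(iii)] If $B=o(B_r^\star)$ and $\delta/n\ge p^{-3/2}$, an estimator has maximal error at most $p^\eta(\delta/n)^{1/3}$ with probability at least $1-1/p$, uniformly over $\mathcal C_r(\delta)$. If $\delta\le n^{-1/2}$, no estimator of $\varrho_{t,12}$ has worst-case mean absolute error below $c(\delta/n)^{1/3}$ over $\mathcal L_r(\delta)$.
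\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\emph{Interpretation.} The LRaD structure reduces the parameter count from order $p^2$ to order $pr$. Yet it raises the tolerable drift by at most a factor of order $\sqrt{\log p}$, and by only a constant factor once $r\ge\log p$. The parameter count does not govern graph recovery.

\begin{remark}[The graph is easier than the matrix]
Suppose $n=o(p)$ and $B\to\infty$. A path from $I$ to $I+vv\T$ and back, with $\|v\|=1$, occupies only $o(p)$ samples. For random $v$, Lemma~\ref{lem:spike} and the reduction in Appendix~\ref{app:lower} show that it cannot be detected. So $\Theta_t$ has no consistent estimator in relative spectral norm. Corollary~\ref{cor:main}(iii) nevertheless applies as long as $B=o(B_r^\star)$.
\end{remark}

\begin{remark}[Average drift and jumps]
Let $\delta_s=\dS(\Theta_s,\Theta_{s+1})$. At window $t$, the proof of Theorem~\ref{thm:upper} uses the drift bound only through $\sum_{s=t}^{t+h-1}\delta_s\le h\delta$ for all $h$, or through its time reversal. Cover the windows that violate this condition greedily by disjoint violating intervals. This shows that there are at most $2\sum_s\delta_s/\delta$ of them. A bound on the average drift thus gives the conclusion at most windows, even when the trajectory has jumps.
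\end{remark}

\section{Discussion and Conclusion}

With far fewer samples per window than nodes, a partial-correlation graph under multiplicative drift can be tracked up to a speed of order $n\sqrt{\log p}/p$, and no further. Heavy tails and ill-conditioning do not change this order. Below it, the need to pool $p$ samples costs almost nothing in the entrywise rate.

\paragraph{Limitations and future directions}
The constants in the two bounds do not match, and we do not know whether the factor $p^\eta$ can be removed. The running time is a polynomial of high degree, so the estimator establishes feasibility and is not yet a practical method. The hard instances contain many weak edges, so the lower bound does not apply to sparse classes. Finally, suppose that the diagonal of an LRaD model also moves and that $2\le r=o(\log p)$. Our results then only place the critical value of $B$ between the orders $\sqrt{\log p}$ and $\log p/\sqrt r$.

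\appendices

\section{Proof of Lemma~\ref{lem:env}}
\label{app:env}
Put $U_1=S_1$ and $U_{a+1}=U_a^{1/2}\phi(U_a^{-1/2}S_{a+1}U_a^{-1/2})U_a^{1/2}$, where $\phi(x)=\max\{1,x\}$. Then $U_{a+1}\succeq U_a$ and $U_{a+1}\succeq S_{a+1}$. Since $U_a\succeq S_a$, the min--max principle gives $\lambda_i(U_a^{-1}S_{a+1})\le\lambda_i(S_a^{-1}S_{a+1})$ for all $i$. Hence
\[
0\le\log\lambda_i(U_a^{-1}U_{a+1})\le|\log\lambda_i(S_a^{-1}S_{a+1})| .
\]
At most $2r$ of the numbers on the right are nonzero. Therefore $\dS(U_a,U_{a+1})\le\dS(S_a,S_{a+1})$, and $\log\det U_a$ increases by at most $\sqrt{2r}\,\dS(S_a,S_{a+1})$ at step $a$. Take $U=U_m$, and obtain $L^{-1}$ by applying the same construction to the $S_a^{-1}$. Summing over $a$ proves the first two bounds.

For the third, assume $U=I$ by congruence. The geodesic $\gamma$ from $S_a$ to $S_{a+1}$ satisfies $\gamma(s)\preceq(1-s)S_a+sS_{a+1}\preceq I$. So $\|\gamma'\|_F\le\|\gamma^{-1/2}\gamma'\gamma^{-1/2}\|_F$, and integration gives the claim. \qed

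\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Throughout, $p$ is large. We may assume
\begin{equation}
e^\ell\le p^{1/100},
\label{eq:small}
\end{equation}
because $\Xi_r\ge B-1$, so that otherwise the asserted bound exceeds $2$.

The scatter matrices of the first $2h$ listed samples form a path of length at most $2h\delta/n\le\ell h/H$. Let $L,U$ be the envelopes of the whole path ($h=H$). Let $\Psi_a$, $\Psi_*$, and $\tilde U$ be the images under $A\mapsto\hat S^{-1/2}A\hat S^{-1/2}$ of the scatter of $x_a$, of $\Theta_t^{-1}$, and of $U$. Write $\Psi(w)=\sum_aw(a)\Psi_a$. The estimator does not depend on the scale of $\hat S$, so we may choose this scale freely.

\subsection{The pilot}

\begin{lemma}
\label{lem:pilot}
There is an absolute $c_0>0$ such that, if $C_0$ exceeds an absolute constant, the following holds with probability at least $1-e^{-\sqrt p}$. When $\hat S$ is scaled so that $\tr\Psi_*=p$,
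\begin{equation}
c_0I\preceq\Psi(K_0)\preceq c_0^{-1}I,\qquad c_0I\preceq\tilde U\preceq c_0^{-1}e^{2\ell}I,\qquad \tr\tilde U^4\le p/c_0 .
\label{eq:pilot}
\end{equation}
\end{lemma}
\begin{proof}
Condition~\eqref{eq:tyler} is preserved by linear maps, and rescaling a sample only rescales its weight. We may thus take $U=I$ and replace $x_a'$ by independent centered Gaussian vectors $z_a$ with covariances between $L$ and $I$. Let $\bar\Sigma$ be their average covariance and $S_0=H^{-1}\sum_az_az_a\T$. Since $\|\log L\|_F\le2\ell$, \eqref{eq:small} shows that $\tr L$, $\tr L^{-1}$, and $\tr L^{-4}$ all equal $p(1+o(1))$. Let $\mathcal V$ be the span of the eigenvectors of $L$ with eigenvalue below $1/2$. Then $\dim\mathcal V\le9\ell^2$.

\emph{Step 1 (four events).} For a small absolute $\alpha>0$ and large $C_0$, the following hold with the stated probability.
\begin{enumerate}
\item[(E1)] $\|z_a\|^2\ge p/2$ and $z_a\T L^{-1}z_a\le2p$ for all $a$.
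\item[(E2)] $S_0\preceq4I$, and $H^{-1}\sum_{a\in\mathcal I}z_az_a\T\preceq I/8$ whenever $|\mathcal I|=\lceil\alpha H\rceil$.
\item[(E3)] $H^{-1}\sum_{a\in\mathcal I}z_az_a\T\succeq\alpha^3L/32$ for the same sets $\mathcal I$.
\item[(E4)] $\frac12v\T\bar\Sigma v\le v\T S_0v\le2v\T\bar\Sigma v$ for all $v\in\mathcal V$.
\end{enumerate}
Event (E1) follows from Gaussian concentration with Lipschitz constant at most $e^\ell$.

For (E2), fix a unit vector $v$. The sum $\sum_{a\in\mathcal I}(v\T z_a)^2$ is stochastically at most $\chi^2_{|\mathcal I|}$, so it exceeds $H/16$ with probability at most $2^{|\mathcal I|/2}e^{-H/64}$. Take a union bound over $\mathcal I$ and over a $1/4$-net of size $9^p$. The bound on $S_0$ follows in the same way.

For (E3), each slab $\{z:|v\T z|\le\frac\alpha4(v\T Lv)^{1/2}\}$ with $v\ne0$ contains $z_a$ with probability at most $\alpha/4$. Slabs have VC dimension $O(p)$. By symmetrization and bounded differences~\cite{vershynin}, their empirical frequencies are all within $C\sqrt{p/H}+\alpha/8$ of their means, except with probability $e^{-cH}$. So each slab contains at most $\alpha H/2$ points, and at least $\alpha H/2$ points of $\mathcal I$ lie outside it.

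For (E4), every covariance is at most $e^{2\ell}\bar\Sigma$. Bernstein's inequality and a net of $\mathcal V$ bound the failure probability by $2\cdot9^{9\ell^2}\exp(-cHe^{-4\ell})$.

\emph{Step 2 (the weights are comparable).} Scale the weights so that $\max_a\nu_a=1$, and let $\nu$ be the $\lceil\alpha H\rceil$-th largest. By (E2), $\hat S\preceq(4\nu+1/8)I$. At an index of weight one, \eqref{eq:tyler} and (E1) give $2p\ge(p/2)/(4\nu+1/8)$, so $\nu\ge1/32$. By (E3), $\hat S\succeq cL$. Then (E1) gives $z_a\T\hat S^{-1}z_a\le Cp$, and \eqref{eq:tyler} gives $\nu_a\ge c$ for every $a$. Thus $cS_0\preceq\hat S\preceq S_0$.

\emph{Step 3 (comparison with $\bar\Sigma$).} Write $v=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$, and put $\|v\|_S=(v\T Sv)^{1/2}$. If $cL\preceq S\preceq4I$, then $\|v_2\|\le C\|v\|_S$ and $\|v_2\|_S\le2\|v_2\|$. Hence $\|v\|_S$ is within absolute factors of $\|v_1\|_S+\|v_2\|$. This applies to $S_0$ and to $\bar\Sigma$, so (E4) gives $c\bar\Sigma\preceq\hat S\preceq C\bar\Sigma$.

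By Lemma~\ref{lem:env}, the average scatter of the main sample differs from $\bar\Sigma$ by at most $\ell/H$ in norm, whereas $\bar\Sigma\succeq e^{-2\ell}I$. The two averages are therefore within a factor of two. This gives the first part of~\eqref{eq:pilot}. The other two parts follow from $cL\preceq\hat S\preceq CI$. The same inequalities give $cp\le\tr\Psi_*\le Cp$, so the final rescaling changes only the constants.
\end{proof}

We now condition on a pilot satisfying~\eqref{eq:pilot}. The exceptional event adds at most $2e^{-\sqrt p/q}$ to the error. Given the pilot, the $y_a$ are independent.

\subsection{Probabilistic lemmas}
The constants in the next two lemmas depend only on $q$. In particular, they do not depend on $C_0$.

\begin{lemma}
\label{lem:mom}
Let $\xi_a=y_ay_a\T-\E y_ay_a\T$. Then $\|\E y_ay_a\T-\Psi_a\|\le Ce^{5\ell}p^{-1/2}$. Moreover, $\|\tr(A\xi_a)\|_{L^q}\le C\|\Psi_a^{1/2}A\Psi_a^{1/2}\|_F$ for all real symmetric $A$.
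\end{lemma}
\begin{proof}
Drop the index $a$. In law, $y=\sqrt{p/Z}\,\Psi^{1/2}\gamma$, where $\gamma\sim\mathcal N(0,I)$ and $Z=\gamma\T\Psi\gamma$. By Lemma~\ref{lem:env} and~\eqref{eq:pilot},
\[
|\tr\Psi-p|\le\sqrt p\,\|\Psi-\Psi_*\|_F\le Ce^{3\ell}\sqrt p,\qquad \|\Psi\|_F^2\le Cp .
\]
So $\Psi$ has at least $cp$ eigenvalues above $1/4$, and every fixed moment of $p/Z$ is bounded. Also $\|Z-p\|_{L^4}\le Ce^{3\ell}\sqrt p$, whence $\|p/Z-1\|_{L^2}\le Ce^{3\ell}p^{-1/2}$. The Cauchy--Schwarz inequality and $\|\Psi\|\le Ce^{2\ell}$ give the first claim.

With $A'=\Psi^{1/2}A\Psi^{1/2}$,
\[
y\T Ay-\frac{p\tr A'}{\tr\Psi}=\frac pZ\,\gamma\T\Bigl(A'-\frac{\tr A'}{\tr\Psi}\Psi\Bigr)\gamma .
\]
The matrix in parentheses has trace zero and Frobenius norm at most $C\|A'\|_F$. H\"older's inequality and the moment bounds for Gaussian quadratic forms give the second claim.
\end{proof}

\begin{lemma}
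\label{lem:chaos}
Fix $z$ and let $E_g=\hat\Psi_g(z)-\E\hat\Psi_g(z)$. Let $1\le j\le\sqrt p/4$, let $u,v$ be real unit vectors, and let $M_0,\dots,M_j$ be fixed complex matrices. For every $\mathcal G\subseteq\{1,\dots,N\}$,
\[
\Bigl\|\sum_{\substack{g_1,\dots,g_j\in\mathcal G\\ \text{distinct}}}u\T M_0E_{g_1}M_1\cdots E_{g_j}M_jv\Bigr\|_{L^q}
\le\frac{Ce^{2\ell}}{\sqrt p}\bigl(CN\sqrt p\,\|w_z\|\bigr)^j\prod_{i=0}^j\|M_i\| .
\]
\end{lemma}
\begin{proof}
We may take $\|M_i\|=1$.

\emph{Step 1 (reduction to a Gaussian variance).} Let $f$ be a real polynomial that is affine in each $\xi_a$. Let $f^G$ be the same polynomial evaluated at the matrices $C'\xi_a^G$, where $\xi_a^G=\Psi_a^{1/2}(\gamma_a\gamma_a\T-I)\Psi_a^{1/2}$ and the $\gamma_a$ are independent standard Gaussian vectors. We claim that $\|f\|_{L^q}\le\|f^G\|_{L^2}$ for a suitable $C'=C'(q)$.

We use the inequality $\|x+X\|_{L^q}^2\le x^2+(q-1)\|X\|_{L^q}^2$, valid for constant $x$ and centered $X$~\cite[Prop.~2.1]{rio}. Write $f=f_0+\tr(A\xi_a)$, where $f_0$ and the symmetric matrix $A$ do not involve $\xi_a$. Apply the inequality and Lemma~\ref{lem:mom} conditionally on the other variables, and then the triangle inequality in $L^{q/2}$. This gives
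\[
\|f\|_{L^q}^2\le\|f_0\|_{L^q}^2+2C'^2\sum_{i,i'}\bigl\|(\Psi_a^{1/2}A\Psi_a^{1/2})_{ii'}\bigr\|_{L^q}^2 .
\]
For $f^G$, the same relation holds in $L^2$ with equality. The claim follows by induction on the number of variables.

The sum in the lemma is homogeneous of degree $j$ and affine in each $\xi_a$. We apply the claim to its real and imaginary parts. In the Gaussian second moment, two tuples of sample indices contribute only if one is a permutation of the other. The squared coefficients sum to at most $(N\|w_z\|)^{2j}$. Put $W(a_1,\dots,a_j)=u\T M_0\xi_{a_1}^G\cdots\xi_{a_j}^GM_jv$. It remains to show that, for distinct $a_1,\dots,a_j$,
\begin{equation}
\sum_{\pi}\bigl|\E\,W(a_1,\dots,a_j)\overline{W(a_{\pi(1)},\dots,a_{\pi(j)})}\bigr|\le Ce^{4\ell}(Cp)^{j-1},
\label{eq:wick}
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,j\}$.

\emph{Step 2 (counting).} We have $\E\xi^G_{ii'}\xi^G_{ll'}=\Psi_{il}\Psi_{i'l'}+\Psi_{il'}\Psi_{i'l}$. So the expectations in~\eqref{eq:wick} expand into terms indexed by $\pi$ and by an orientation of each factor. Each term is a product of two bilinear forms and several traces, containing $2j$ matrices $\Psi_a$ in total. Each bilinear form contains at least one of them, and each trace contains an even number.

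Call a trace \emph{short} if it contains exactly two. A short trace is at most $Cp$ in modulus. By H\"older's inequality for Schatten norms, every $\Psi_a$ outside the short traces contributes a factor at most $(\tr\tilde U^4)^{1/4}\le(Cp)^{1/4}$. For two of those in the bilinear forms, we use the bound $Ce^{2\ell}$ instead.

Each short trace contains exactly one of the matrices $M_1,\dots,M_{j-1}$ of the first word. If there are $j-1-b$ short traces, then $2b+2$ matrices $\Psi_a$ lie outside them, and the term is at most $Ce^{4\ell}(Cp)^{j-1-b/2}$.

A short trace through $M_i$ forces the factors at positions $i$ and $i+1$ to be adjacent, with consistent orientations, in the second word. So the first word splits into $b+1$ blocks, and the second is obtained by permuting these blocks and reversing some of them. The number of such terms is at most $\binom{j-1}b(b+1)!\,2^{b+1}\le2(b+1)(2j)^b$. Since $2j/\sqrt p\le1/2$, summing over $b$ proves~\eqref{eq:wick}.
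\end{proof}

\subsection{The two discs}
Fix $u=u_i$ and $v=u_j$, where $i=j$ is allowed. Write $\hat F=\hat F_{ij}$, and consider the rational function
\[
F(z):=u\T\Psi(w_z)^{-1}v .
\]

\begin{proposition}[Small disc]
\label{prop:small}
For suitable $C_0,C_1,C_2$ and all $|z|\le R_-$, the matrix $\Psi(w_z)$ is invertible and $\|\hat F(z)-F(z)\|_{L^{2q}}\le Ce^{5\ell}p^{-1/2}$.
\end{proposition}
\begin{proof}
Since $\sum_jR_-^j<4$ and $R_-^{10}\le1/32$, definition~\eqref{eq:kernel} gives the pointwise bounds $w_0\ge K_0/4$ and $|w_z-w_0|\le w_0/2$. Also
\[
\|w_z\|\le\tfrac32\sum_jR_-^j2^{j/2}H^{-1/2}\le C_\eta H^{-1/2}.
\]
Under tuning (B) we have in addition $w_0\le C_\eta K_0$. So under both tunings, $A_0:=\Psi(w_0)$ satisfies $c_1I\preceq A_0\preceq\Lambda I$ with $c_1=c_0/4$, if $C_1$ is large.

\emph{Step 1 (contraction).} Let $G=I-\Psi(w_z)/\Lambda$. For complex vectors $x,y$, the bound on $w_z-w_0$ gives $|x^*\Psi(w_z-w_0)y|\le\frac12\|x\|_{A_0}\|y\|_{A_0}$. By the Cauchy--Schwarz inequality, $|x^*Gy|\le\|x\|_S\|y\|_S$ with $S=(I-A_0/\Lambda)+A_0/(2\Lambda)$. Hence $\|G\|\le1-c_1/(2\Lambda)$, and $\Psi(w_z)^{-1}=\Lambda^{-1}\sum_{l\ge0}G^l$.

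\emph{Step 2 (bias).} Let $h=H2^{-j}$. The average of $\Psi_a$ over one residue class in $\{1,\dots,h\}$ differs from $\Psi(K_j)$ by at most
\[
\frac Nh\sum_{a<h}\|\Psi_{a+1}-\Psi_a\|\le\frac{CN\ell e^{2\ell}}H .
\]
The kernel $w_z$ is a combination of the $K_j$ whose coefficients have total modulus at most $2$. With Lemma~\ref{lem:mom}, this gives $\|\E\hat\Psi_g-\Psi(w_z)\|\le b:=Ce^{5\ell}p^{-1/2}$, which tends to zero. Hence $G_g:=I-\E\hat\Psi_g/\Lambda$ has norm at most $\rho:=1-c_1/(3\Lambda)$.

By independence, $\E\,\mathcal U_l$ is an average of products of $l$ matrices $G_g$. So $\|\E\,\mathcal U_l-G^l\|\le l\rho^{l-1}b/\Lambda$. Summing over $l$ gives $|\E\hat F-F|\le Cb+C\rho^k$, and $\rho^k\le1/p$ for $C_2=3/c_1$.

\emph{Step 3 (fluctuation).} Expand each factor of $\mathcal U_l$ as $G_g-E_g/\Lambda$. Fix the $j\ge1$ positions that carry an $E$, and fix the indices at the other positions. What remains is an average over at least $(N/2)^j$ tuples of distinct unused indices. Since $k\le\sqrt p/4$, Lemma~\ref{lem:chaos} applies, with $2q$ in place of $q$. It gives
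\[
\|u\T(\mathcal U_l-\E\,\mathcal U_l)v\|_{L^{2q}}
\le\frac{Ce^{2\ell}}{\sqrt p}\sum_{j=1}^l\binom lj\rho^{l-j}\Bigl(\frac\epsilon\Lambda\Bigr)^j
\le\frac{Ce^{2\ell}}{\sqrt p}\Bigl(\rho+\frac\epsilon\Lambda\Bigr)^l,
\]
where $\epsilon=C_{\eta,q}\sqrt{p/H}$. Choose $C_0$ so that $\epsilon\le c_1/12$. Then $\rho+\epsilon/\Lambda\le1-c_1/(4\Lambda)$. Summing over $l$ and dividing by $\Lambda$ completes the proof.
\end{proof}

\begin{proposition}[Large disc]
\label{prop:large}
There are entire functions $\mathsf D,\mathsf N$ with real Taylor coefficients, and a number $1\le M\le Ce^{C\Xi_r}$, such that
\[
\mathsf DF=\mathsf N,\qquad \|\mathsf D\|_\circ\le M,\qquad \|\mathsf N\|_\circ\le M,\qquad \mathsf D(1)\ge1/M .
\]
\end{proposition}
\begin{proof}
Write $\tilde U^{-1/2}\Psi(w_z)\tilde U^{-1/2}=I+X(z)$ and $\tilde U^{-1/2}\Psi_*\tilde U^{-1/2}=I+X_*$. Put $\Delta_j=\tilde U^{-1/2}(\Psi(K_j)-\Psi_*)\tilde U^{-1/2}$. Lemma~\ref{lem:env} and the rank bound on the increments give
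\[
\|\Delta_j\|_F\le\ell2^{-j},\quad\|\Delta_j\|_*\le\sqrt{2r}\,\ell2^{-j},\quad\|X_*\|_F\le2\ell,\quad\|X_*\|_*\le2\sqrt{2r}\,\ell .
\]
For the last two bounds we used $1-x\le-\log x$ on $(0,1]$. By~\eqref{eq:kernel}, $X(z)-X_*$ is obtained from $w_z$ by replacing each $K_j$ with $\Delta_j$. Let $R'=(R_++2)/2<2$. Summing a geometric series gives
\begin{equation}
\|X(z)\|_F\le CB,\qquad\|X(z)\|_*\le C\sqrt r\,B\qquad(|z|\le R').
\label{eq:X}
\end{equation}

Put $\sigma=1$ if $B\le\sqrt r$ and $\sigma=0$ otherwise. Let $\tilde u=\tilde U^{-1/2}u$ and $\tilde v=\tilde U^{-1/2}v$; these have bounded norms. Define
\[
\mathsf D=e^{-\sigma\tr X}\det(I+X),\qquad \mathsf N=e^{-\sigma\tr X}\,\tilde u\T\operatorname{adj}(I+X)\,\tilde v .
\]
For $\sigma=1$, $\mathsf D$ is the Carleman determinant~\cite{simon}. The modulus of the determinant is the product of the singular values of $I+X$. The norm of the adjugate is the same product without its smallest factor. Since $s\le e^{(s^2-1)/2}$, both are at most $\exp(\operatorname{Re}\tr X+\frac12\|X\|_F^2+\frac12)$. Both are also at most $e^{\|X\|_*}$. So~\eqref{eq:X} bounds $|\mathsf D|$ and $|\mathsf N|$ by $Ce^{C\Xi_r}$ on $|z|\le R'$.

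This bound persists when $X$ is replaced by $\zeta X$ with $|\zeta|\le1/\beta$, because $\beta<1$ implies $B\le\beta$. The Schwarz lemma in the variable $\zeta$ then gives
\[
|\mathsf D(z)-1|+|\mathsf N(z)-\tilde u\T\tilde v|\le C\beta e^{C\Xi_r}\qquad(|z|\le R').
\]
Cauchy's estimates and $R'>R_+$ yield the bounds on $\|\mathsf D\|_\circ$ and $\|\mathsf N\|_\circ$.

Finally, $\Psi(w_1)=\Psi(K_J)$ lies between the whitened envelopes. The eigenvalues of $I+X(1)$ are therefore $e^{-x_i}$, with $x_i\ge0$, $\sum x_i^2\le4\ell^2$, and $\sum x_i\le2\sqrt{2r}\,\ell$. If $\sigma=0$, then $\log\mathsf D(1)=-\sum x_i$. If $\sigma=1$, then $\log\mathsf D(1)=-\sum(x_i-1+e^{-x_i})\ge-\frac12\sum x_i^2$. In both cases $\log\mathsf D(1)\ge-C\Xi_r$.
\end{proof}

\subsection{Completion of the proof}
Enlarge $M$, keeping $M\le Ce^{C\Xi_r}$, so that it dominates the factors $Ce^{5\ell}$. Put $\varepsilon:=\beta R_+^{-m}$. The choice of $m$ gives
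\begin{equation}
p^{-1/2}R_-^{-m}\le\varepsilon\le2\beta(\beta\sqrt p)^{-\vartheta},\qquad \vartheta:=\frac{\log R_+}{\log(R_+/R_-)} .
\label{eq:eps}
\end{equation}
Here $\vartheta=\frac23(1-\eta)$ under tuning (A), and $\vartheta=\frac12(1-\eta)$ under tuning (B). Thus $\varepsilon\le2p^\eta(\beta/p)^{1/3}\le2p^\eta\{(\delta/n)^{1/3}+p^{-1/2}\}$ under (A), and $\varepsilon\le2p^{\eta-1/4}$ under (B). It suffices to bound the error by $CM^C\varepsilon$. We may assume $M^2\varepsilon\le1/2$, since the error never exceeds $2$.

\emph{Step 1 (truncated products).} Write $\|f\|_\circ=\sum_l\omega_l|f_l|$. The weights satisfy $1\le\omega_{l+l'}\le\omega_l\omega_{l'}$, and $\omega_l\ge1/\varepsilon$ for $l>m$. Hence
\begin{equation}
\|fg\|_\circ\le\|f\|_\circ\|g\|_\circ,\qquad |f(1)-[f](1)|\le\varepsilon\|f\|_\circ .
\label{eq:alg}
\end{equation}

\emph{Step 2 (noise).} Let $\mathsf e=[\hat F-F]$, and let $|\mathsf e|_1$ be the sum of the moduli of its coefficients. By Cauchy's formula on $|z|=R_-$ and Proposition~\ref{prop:small}, the $l$-th coefficient has $L^{2q}$ norm at most $Mp^{-1/2}R_-^{-l}$. By the choice of $m$ and~\eqref{eq:eps},
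\begin{equation}
\bigl\|\,\|\mathsf e\|_\circ\bigr\|_{L^{2q}}\le CM,\qquad \bigl\|\,|\mathsf e|_1\bigr\|_{L^{2q}}\le CM\varepsilon .
\label{eq:noise}
\end{equation}

\emph{Step 3 (a feasible point).} By~\eqref{eq:alg}, $[\mathsf D](1)\ge1/(2M)$. The polynomial $[\mathsf D]/[\mathsf D](1)$ is feasible in~\eqref{eq:lp}, and $[\mathsf D\hat F]=[\mathsf N]+[\mathsf D\mathsf e]$. With $\hat P=[\hat Q\hat F]$, we obtain
\[
\|\hat Q\|_\circ+\|\hat P\|_\circ\le\mathsf V:=2M^2(2+\|\mathsf e\|_\circ).
\]

\emph{Step 4 (evaluation).} Since $\mathsf DF=\mathsf N$, we have $[\hat P\mathsf D-\hat Q\mathsf N]=[\hat Q\mathsf D\mathsf e]$. Evaluate at $z=1$, using~\eqref{eq:alg} and $\hat Q(1)=1$. This gives
\[
|\hat P(1)\mathsf D(1)-\mathsf N(1)|\le M\mathsf V(\varepsilon+|\mathsf e|_1).
\]
Divide by $\mathsf D(1)$ and apply~\eqref{eq:noise} with the Cauchy--Schwarz inequality. The result is $\|\hat\theta_{ij}-F(1)\|_{L^q}\le CM^6\varepsilon$.

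\emph{Step 5 (partial correlations).} Let $\theta_{ij}=u_i\T\Psi_*^{-1}u_j$, so that $\varrho_{t,ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$. The resolvent identity gives
\[
|F(1)-\theta_{ij}|\le Ce^{4\ell}\|\Delta_J\|\le Mp^{-1/2}\le M\varepsilon .
\]
Moreover $\theta_{ii}\ge1/M$ by~\eqref{eq:pilot}. Let $\mathsf E$ be the largest of the errors of $\hat\theta_{ij},\hat\theta_{ii},\hat\theta_{jj}$. If $\mathsf E\le1/(2M)$, then $|\hat\varrho_{t,ij}-\varrho_{t,ij}|\le CM\mathsf E$, because $|\varrho_{t,ij}|\le1$. Otherwise the error is at most $2\le4M\mathsf E$. Its $L^q$ norm is therefore at most $CM^7\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
The notation of Section~\ref{sec:method} is not used in this appendix. All constants are absolute, and $p$ is large.

\subsection{Spikes with small overlap}

\begin{lemma}
\label{lem:spike}
Let $k\le\log p$, $p/2+k\le d\le p$, and $m\le p/1024$, and fix a unit vector $q\in\R^d$. For $\lambda\in[0,1)^k$ and $\|w\|\le5p^{-1/2}\log p$, draw an orthonormal frame $v_1,\dots,v_k$ uniformly subject to $v_i\T q=w_i$. Let $\mathbb Q_{\lambda,w}$ be the resulting law of $m$ samples from $\mathcal N(0,I-\sum_i\lambda_iv_iv_i\T)$. Then
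\[
\TV(\mathbb Q_{\lambda,w},\mathbb Q_{\lambda',w'})\le C\sum_{i=1}^k\sqrt{\frac mp|\lambda_i-\lambda_i'|}+Ck\,p^{-1/4}\log p .
\]
\end{lemma}
\begin{proof}
Change one pair $(\lambda_i,w_i)$ at a time, and reveal the other vectors, whose joint law does not depend on that pair. The components of the data along these vectors are independent of the rest and have the same law in both models. This reduces the claim to $k=1$, in dimension at least $p/2$, with $|w|,|w'|\le\bar w:=6p^{-1/2}\log p$.

Let $\mathcal R$ and $\mathcal R'$ be the likelihood ratios with respect to standard Gaussian data. A Gaussian integral gives
\[
\E_0\mathcal R\mathcal R'=\E(1-\lambda\lambda'x^2)^{-m/2},\qquad x=ww'+\varsigma\xi,\qquad \varsigma=\sqrt{(1-w^2)(1-w'^2)} .
\]
Here $\xi$ is a coordinate of a uniform unit vector in dimension $d'\ge p/2-1$. Its density is proportional to $(1-\xi^2)^{(d'-3)/2}$. So $\xi$ is sub-Gaussian at scale $p^{-1/2}$, and $\E(1-\xi^2)^{-m-2}\le C$. Consequently $\Phi(s):=\E(1-s\xi^2)^{-m/2}$ is $(Cm/p)$-Lipschitz on $[0,1]$.

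On $|\xi|\le1/2$, replacing $x$ by $\xi$ changes the logarithm of the integrand by at most $Cm\bar w^2(|\xi|+\bar w^2)$. By the Cauchy--Schwarz inequality, this changes the expectation by $O(p^{-1/2}\log^2p)$.

For $|\xi|>1/2$, note that $|ww'|+\varsigma\le1$ implies $1-x^2\ge\varsigma^2(1-\xi^2)$. Since $\varsigma^{-m}\le e^{C\log^2p}$, this region contributes at most $e^{C\log^2p-cp}$.

Thus $\E_0\mathcal R\mathcal R'=\Phi(\lambda\lambda')+O(p^{-1/2}\log^2p)$, and likewise for $\E_0\mathcal R^2$ and $\E_0\mathcal R'^2$. Hence $\E_0(\mathcal R-\mathcal R')^2\le C(m/p)|\lambda-\lambda'|+Cp^{-1/2}\log^2p$, which proves the claim.
\end{proof}

\subsection{The two priors}
Set
\[
k=\min\{r-1,\lfloor\log p\rfloor\},\quad\kappa=p^{-1/(2k)}\le e^{-1/2},\quad a=(\log p)^{-3},\quad\theta_0=\kappa^2a^2,\quad\theta_1=\theta_0/\log p .
\]
Let $\mathbf L_k$ be the Laplacian of the path graph on $k$ vertices. For $h\in\{0,1\}$ put
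\[
\mathbf J_h=\tfrac\kappa4\mathbf L_k+\theta_he_ke_k\T,\qquad \omega_1=\sqrt{\theta_0}\,e_1\in\R^k .
\]
Then $0\prec\mathbf J_h\prec I$. Adding resistances in series gives $(\mathbf J_h^{-1})_{ii}=1/\theta_h+4(k-i)/\kappa$. So $y_h:=\omega_1\T(\mathbf J_h^{-1}-I)\omega_1$ satisfies $y_0=1+o(1)$ and $y_1=\log p+o(1)$.

In $\R^p$, let $e_\pm=(e_1\pm e_2)/\sqrt2$ and $\mathcal E=e_-^\perp$. Draw $V\in\R^{p\times k}$ with orthonormal columns in $\mathcal E$, uniformly subject to $V\T e_+=\omega_1$. Under hypothesis $h$, let
\[
\Theta_t=I+V(\mathbf J_h^{-1}-I)V\T+y_0\,e_-e_-\T .
\]
Then $\varrho_{t,12}=-(y_h-y_0)/(2+y_h+y_0)$, which proves (i).

The component along $e_-$ is kept fixed in time. It is independent of the rest and has the same law under both hypotheses, so we discard it. On $\mathcal E$ we use the covariance path
\[
\Sigma_h(s)=I-(1-s)V(I-\mathbf J_h)V\T,\qquad 0\le s\le1 .
\]
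Along this path, the full precision is $I$ plus a positive semidefinite matrix of rank at most $k+1\le r$.

\emph{Length of the path.} The least eigenvalue of $\mathbf J_h$ is at least $1/\tr\mathbf J_h^{-1}\ge\theta_1/(2k)$. The others are at least $\kappa\sin^2(\pi i/2k)\ge\kappa i^2/k^2$, for $1\le i<k$. An eigenvalue $\lambda$ contributes at most $\max\{s,\lambda\}^{-2}$ to the squared affine-invariant speed. For both hypotheses, the speed is therefore at most
\[
\mathsf v(s):=\frac1{\max\{s,\theta_1/(2k)\}}+\Bigl(\sum_{i=1}^{k-1}\max\{s,\kappa i^2/k^2\}^{-2}\Bigr)^{1/2}.
\]
The second term is at most $\sqrt k/s$. By comparison with an integral, it is also at most $2\sqrt k\,\kappa^{-1/4}s^{-3/4}$. Using the latter bound for $s\le\kappa$, we obtain
\[
\ell_*:=\int_0^1\mathsf v(s)\,ds\le1+\log\frac{2k}{\theta_1}+8\sqrt k+\sqrt k\log\frac1\kappa\le\frac{C\log p}{\sqrt k}\le CB_r^\star .
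\]

\emph{Reduction to a static experiment.} Give window $t'$ the parameter $s_{t'}$ defined by $\int_0^{s_{t'}}\mathsf v=\min\{|t'-t|\delta,\ell_*\}$. This trajectory lies in $\mathcal L_r(\delta)$. Windows with $s_{t'}=1$ carry no information. The other windows contain at most $n+2\ell_*p/B$ samples. If $B\ge4096\ell_*$, their number is at most $m:=\lfloor p/1024\rfloor$. If instead $nT\le p/1024$, take $s_{t'}=0$ for all $t'$.

If $x\sim\mathcal N(0,\Sigma_h(0))$ and $\gamma$ is independent standard Gaussian noise, then $\sqrt{1-s}\,x+\sqrt s\,\gamma\sim\mathcal N(0,\Sigma_h(s))$. This transformation depends on neither $h$ nor $V$. By data processing, it suffices to prove
\begin{equation}
\TV(\mathbb P_0,\mathbb P_1)\le C/\log p,
\label{eq:static}
\end{equation}
where $\mathbb P_h$ is the law of a matrix $X$ whose $m$ rows are independent $\mathcal N(0,\Sigma_h(0))$ given $V$.

\subsection{Bidiagonalization}
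Both laws are invariant under left multiplication by orthogonal matrices and under orthogonal maps of $\mathcal E$ that fix $e_+$. It is therefore enough to couple them so that the two matrices lie in the same orbit. The law of the orbit does not depend on $V$, so we fix $V$.

Start with $X_1=X$, $\mathcal E_1=\mathcal E$, and $q_1=e_+$. At step $j$, rotate the rows of $X_j$ so that $X_jq_j=\alpha_je_1$ with $\alpha_j>0$. Project the rows onto $\mathcal E_{j+1}=\mathcal E_j\cap q_j^\perp$. Write the first projected row as $\beta_jq_{j+1}$, with $\beta_j>0$ and $\|q_{j+1}\|=1$. Let $X_{j+1}$ consist of the other projected rows. The orbit of $X$ is determined by $(\alpha_i,\beta_i)_{i\le j}$ and the orbit of the pair $(X_{j+1},q_{j+1})$.

Suppress $h$, and put $\mathbf C=I-\mathbf J$ and $\Gamma=\mathbf J^{-1}-I$. Define
\[
\omega_j=V\T q_j,\qquad P_j=\sum_{i\le j}\omega_i\omega_i\T,\qquad G_j=I-P_j,
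\]
\[
\mathbf C_j=(I+\Gamma G_j)^{-1}\Gamma=(I-\mathbf CP_j)^{-1}\mathbf C,\qquad A_j=G_j^{1/2}\mathbf C_jG_j^{1/2}.
\]
The projection of $V$ onto $\mathcal E_{j+1}$ has Gram matrix $G_j$, so it equals $V_jG_j^{1/2}$ for an orthonormal frame $V_j$. The compression of the precision to $\mathcal E_{j+1}$ is $I+V_jG_j^{1/2}\Gamma G_j^{1/2}V_j\T$. Its inverse is $I-V_jA_jV_j\T$, and $0\preceq A_j\prec I$.

We now apply Gaussian conditioning, inductively in $j$. Given the earlier steps, the rows of $X_j$ are independent centered Gaussian vectors whose precision is the compression to $\mathcal E_j$. The $q_j$-coordinate of such a row has variance $\sigma_j^2=(1+\omega_j\T\mathbf C_j\omega_j)^{-1}\le1$. Given that this coordinate equals $x$, the rest of the row has mean $-xV_jG_j^{1/2}\mathbf C_j\omega_j$ and covariance $I-V_jA_jV_j\T$. After the rotation, only the first row has a nonzero mean. Let $b_j$ be its coordinate vector in the frame $V_j$. Then
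\begin{equation}
\begin{aligned}
\alpha_j^2&=\sigma_j^2\,\chi^2_{m-j+1},&
b_j&=-\alpha_jG_j^{1/2}\mathbf C_j\omega_j+(I-A_j)^{1/2}\gamma_j,\\
\beta_j^2&=\|b_j\|^2+\chi^2_{p-1-j-k},\qquad&
\omega_{j+1}&=G_j^{1/2}b_j/\beta_j .
\end{aligned}
\label{eq:chain}
\end{equation}
Here $\gamma_j\sim\mathcal N(0,I_k)$ and the two chi-square variables are independent of each other and of the past.

\subsection{Coupling}
We run $j_*=\lceil\log p\rceil$ steps. Under either hypothesis, except with probability $O(1/p)$, all of these steps satisfy
\begin{equation}
\alpha_j\le2\sqrt m,\qquad\beta_j\ge\sqrt p/2,\qquad\|\gamma_j\|\le\log p .
\label{eq:good}
\end{equation}
In particular $\alpha_j/\beta_j\le1/8$. Write $\epsilon=p^{-1/2}\log p$. The estimates below hold up to the first failure of~\eqref{eq:good} or of the coupling.

\emph{Step 1 (the end of the chain stays hidden).} Let $W=\operatorname{diag}(\kappa^{-1},\dots,\kappa^{-k})$. Then $\|W\|=\sqrt p$ and $\|W^{-1}\|\le1$. The matrix $\mathbf C$ is tridiagonal with off-diagonal entries $\kappa/4$, so $\|W\mathbf CW^{-1}\|\le2$. We claim that, for $j\le j_*+1$,
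\begin{equation}
\|\omega_j\|\le4^{1-j}a+3\epsilon,\qquad\|W\omega_j\|\le4\log p .
\label{eq:hidden}
\end{equation}
This holds for $j=1$. If it holds up to $j$, then $\|P_j\|=o(1)$ and $\|WP_jW^{-1}\|\le8j_*a\log p=o(1)$. Hence $\|G_j\mathbf C_j\|\le2$ and $\|WG_j\mathbf C_jW^{-1}\|\le4$. By~\eqref{eq:chain},
\[
\omega_{j+1}=-\frac{\alpha_j}{\beta_j}G_j\mathbf C_j\omega_j+\zeta_j,\qquad\|\zeta_j\|\le2\epsilon .
\]
So $\|\omega_{j+1}\|\le\frac14\|\omega_j\|+2\epsilon$ and $\|W\omega_{j+1}\|\le\frac12\|W\omega_j\|+2\log p$. This proves~\eqref{eq:hidden}. In particular,
\begin{equation}
|e_k\T\omega_j|\le4\epsilon\quad(j\le j_*+1),\qquad\|\omega_{j_*+1}\|\le4\epsilon .
\label{eq:end}
\end{equation}

\emph{Step 2 (the two chains stay together).} Mark the quantities under $h=1$ with primes. At step $j$, we couple $\alpha_j$ and $\alpha_j'$ maximally, use the same $\gamma_j$, and then couple $\beta_j$ and $\beta_j'$ maximally. We claim that, as long as these pairs agree,
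\[
\|\omega_j-\omega_j'\|\le\Delta:=10a\epsilon .
\]
This holds for $j=1$. Suppose it holds up to $j$. The matrix $\mathbf C-\mathbf C'$ is a multiple of $e_ke_k\T$ of norm at most $a^2$. By~\eqref{eq:end}, for $i\le j$,
\[
\|\mathbf C\omega_i-\mathbf C'\omega_i'\|\le\Delta+4a^2\epsilon=(1+o(1))\Delta .
\]
Since $\sum_{i\le j}(\|\omega_i\|+\|\omega_i'\|)=o(1)$, the matrices $P_j-P_j'$, $\mathbf CP_j-\mathbf C'P_j'$, and $G_j^{1/2}-G_j'^{1/2}$ have norm $o(\Delta)$. It follows that
\begin{equation}
\|G_j^{1/2}\mathbf C_j\omega_j-G_j'^{1/2}\mathbf C_j'\omega_j'\|\le2\Delta,\qquad|\sigma_j^2-\sigma_j'^2|\le\Delta,\qquad\|A_j-A_j'\|\le2a^2 .
\label{eq:close}
\end{equation}
Positive semidefinite matrices satisfy $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$. Hence $\|b_j-b_j'\|\le2\alpha_j\Delta+2a\log p$, and
\[
\|\omega_{j+1}-\omega_{j+1}'\|\le\tfrac14\Delta+4a\epsilon+o(\Delta)\le\Delta .
\]
This proves the claim.

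We next bound the probability that step $j$ fails. Since $\sigma_j^2=1-o(1)$, Pinsker's inequality shows that the coupling of $\alpha_j$ fails with probability at most $C\sqrt m\,\Delta\le Ca\log p$. The density of $\chi^2_{p-1-j-k}$ is unimodal with maximum $O(p^{-1/2})$, and $\|b_j\|+\|b_j'\|\le C\sqrt p$. So the coupling of $\beta_j$ fails with probability at most
\[
Cp^{-1/2}\bigl|\|b_j\|^2-\|b_j'\|^2\bigr|\le C\|b_j-b_j'\|\le Ca\log p .
\]
Over $j_*$ steps, the total failure probability is at most $Ca\log^2p=C/\log p$.

\emph{Step 3 (the remainder).} Condition on both histories up to step $j=j_*$. The rows of $X_{j+1}$ are independent $\mathcal N(0,I-V_jA_jV_j\T)$. By~\eqref{eq:end}, $\|V_j\T q_{j+1}\|=\|G_j^{-1/2}\omega_{j+1}\|\le5\epsilon$. The orbit of $(X_{j+1},q_{j+1})$ is therefore distributed as under a law $\mathbb Q_{\lambda,w}$ of Lemma~\ref{lem:spike}, where $\lambda$ is the spectrum of $A_j$. The same holds under $h=1$.

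By~\eqref{eq:close} and Weyl's inequality, the ordered spectra satisfy $|\lambda_i-\lambda_i'|\le2a^2$. Lemma~\ref{lem:spike} thus couples the remaining orbits, except with probability $Ck(a+p^{-1/4}\log p)\le C/\log p$. This proves~\eqref{eq:static} and the theorem. \qed

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}
If $B\le cB_r^\star$ with $c\le1$, then $\Xi_r\le c\log p$. Apply Theorem~\ref{thm:upper} with a parameter $\eta'$ and $q=(A+3)/\eta'$. By Markov's inequality and a union bound over at most $p^{A+2}$ triples $(t,i,j)$, with probability at least $1-1/p$ every error is at most $p^{\eta'}$ times the bound of that theorem.

For (i), use tuning (B) with $\eta'=1/100$ and take $c$ small. For the upper bound in (iii), use tuning (A) with $\eta'=\eta/3$, and note that $e^{C\Xi_r}=p^{o(1)}$. Part (ii) follows from Theorem~\ref{thm:lower}, because $\tau$-recovery distinguishes the two priors.

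The lower bound in (iii) is the classical two-point argument. Let $\phi=\frac14(\delta/n)^{1/3}$ and $\phi_s=\max\{\phi-\delta|s-t|,0\}$. Compare the Gaussian models $\Theta_s\equiv I$ and $\Theta_s=I+(e^{\phi_s}-1)e_+e_+\T$, both of which lie in $\mathcal L_1(\delta)$. When $\delta\le n^{-1/2}$, the Kullback--Leibler divergence of the second from the first is at most $n(2\phi/\delta+1)\phi^2/4\le3/128$. Their values of $\varrho_{t,12}$ differ by $\tanh(\phi/2)\ge\phi/3$. Le Cam's lemma completes the proof. \qed

\end{document}
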